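# ON THE EXISTENCE OF OPTIMAL POLICIES IN A WEIGHTED MARKOV DECISION PROCESS

Claude

*Autonomous unpublished manuscript*

A finite Markov decision process may have no optimal policy when its discounted and long-run average rewards are combined with weights $\lambda$ and $1-\lambda$. We ask whether the decision maker can restore existence by changing $\lambda\in(0,1)$. For processes with rational data this question is undecidable. It remains so for every fixed rational discount factor in $(0,1)$, with a fixed number of states and only 24 deterministic policies. In contrast, whether an optimal policy exists for *every* weight can be decided in polynomial time, although that question also becomes undecidable if optimality is required from one initial state only. For a *given* weight, existence is EXPTIME-complete when the discount factor is written in binary, and decidable in polynomial time when the discount factor is fixed.

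---

Krass, Filar and Sinha (1992) proposed to evaluate a policy in a Markov decision process (MDP) by a convex combination of its discounted reward, with weight $\lambda$, and its long-run average reward. Each criterion alone admits an optimal policy, but they showed that the combination need not. The cause is postponement. A costly step that improves the long-run average is always better taken a little later, and yet it must be taken at some time. They therefore turned to $\epsilon$-optimal policies.

The weight, however, is chosen by the decision maker, and existence depends on it.

**Example 1.** A firm leases a vacant site. Each year it may give up the lease at no cost, pay a rent of 1 and wait, or build at a cost of 14. Once built on, the site yields 1 in every later year. Let the discount factor be $\alpha=0.8$. Building after $\tau$ years has weighted reward (see (1))
$$1-2\lambda-\lambda(0.8)^\tau,$$
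while giving up the lease at once has weighted reward 0. If $0<\lambda<\frac12$, every policy can be improved. If $\lambda\ge\frac12$, giving up the lease is optimal.

Three questions arise. Does an optimal policy exist for every weight? Does one exist for a given weight? Is there any weight in $(0,1)$ for which one exists? For finite processes with rational data, written in binary, we obtain the following answers.

| | Every weight | A given weight | Some weight |
|---|---|---|---|
| Optimal from all states | polynomial time | EXPTIME-complete | undecidable |
| Optimal from a given state | undecidable | EXPTIME-complete | undecidable |

Section 1 characterizes optimal policies. Section 2 contains the algorithms (Theorems 1 and 2). It also shows that the question of some weight, for optimality from all states, is decidable when the discounted-optimal actions are unique. Section 3 shows that a scalar linear recurrence with constant coefficients, truncated at zero, can simulate any Turing machine. In Section 4 this recurrence is realized at a single state with two actions, which yields the negative results (Theorems 3–5). In that construction the weight determines a date before which an investment does not pay. Backward induction from this date runs the machine, and the nonexistence in Example 1 is passed back toward time 0 for as long as the machine runs.

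Feinberg and Shwartz (1994) showed that a finite MDP always has an optimal policy for a sum of several *discounted* rewards, so our questions do not arise there. Their lexicographic elimination of actions at late times underlies Section 2. Further theory of mixed criteria is in Fernández-Gaucherand, Ghosh and Marcus (1994) and Feinberg and Shwartz (2002).

The closest lower bound is that of Balaji et al. (2019), who proved that recognizing an optimal first action for a finite horizon given in binary is EXPTIME-complete. We take from them the idea that backward induction can carry out a computation, with a common offset standing in for subtraction. In their reduction the horizon is an input, and each maximum in the simulated program needs its own decision state. Here the horizon comes from the criterion, and one decision state does all the computing. Piribauer and Baier (2023) encoded linear recurrences in MDPs to obtain Positivity-hardness results. They remarked that they knew of no natural undecidable problem for finite MDPs with one reward function and one objective, which is the present setting. Decidable questions about the iterates of the optimality operator are studied by Varonka and Watanabe (2025).

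## 1. DEFINITIONS AND PRELIMINARIES

A process $\Gamma$ has a finite state space $E$, finite action sets $A(i)$, rewards $r_{ia}$ and transition probabilities $p_{iaj}$. The state and action at time $t=0,1,\ldots$ are $X_t$ and $Y_t$. Policies may randomize and may depend on the history. A *deterministic* policy is stationary and nonrandomized. An *ultimately deterministic* policy is a Markov policy that agrees with a deterministic one from some time on. In algorithmic statements all data are rational and written in binary. We write $y^+=\max\{y,0\}$.

Throughout, $\alpha,\lambda\in(0,1)$. With $\mathbf E$ denoting expectation under a policy $f$ from the initial state $i$, let
$$\psi_i(f)=\sum_{t\ge0}\alpha^t\,\mathbf E\,r_{X_tY_t},\qquad \phi_i(f)=\liminf_{n\to\infty}\frac1n\sum_{t<n}\mathbf E\,r_{X_tY_t}.$$
The weighted reward is
$$\omega_i(f)=\lambda(1-\alpha)\psi_i(f)+(1-\lambda)\phi_i(f).\tag{1}$$
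It is convenient to divide by $1-\lambda$ and to use $x=\lambda/(1-\lambda)\in(0,\infty)$ as the parameter. Put
$$W_i(x)=\sup_f\,[x(1-\alpha)\psi_i(f)+\phi_i(f)].$$
A policy is *$i$-optimal* if it attains this supremum, and *optimal* if it is $i$-optimal for all $i$. Let $G(x)$ be the set of states $i$ for which an $i$-optimal policy exists.

Let $v(\alpha,i)=\max_f\psi_i(f)$, and let $v(i)=\max_f\phi_i(f)$ be the gain-rate. We use the following classical facts (Puterman 1994, Chapters 6 and 9). Both vectors can be computed by linear programming, and each is attained in all states by a deterministic policy. The numbers
$$c_{ia}=(1-\alpha)\Big[v(\alpha,i)-r_{ia}-\alpha\sum_jp_{iaj}v(\alpha,j)\Big],\qquad d_{ia}=v(i)-\sum_jp_{iaj}v(j)$$
are nonnegative. A deterministic discounted-optimal policy uses only actions with $c_{ia}=0$, and a deterministic average-optimal policy $f_A$ uses only actions with $d_{ia}=0$. Finally, the maximal $n$-stage reward from $i$, divided by $n$, tends to $v(i)$. The last fact gives, for every policy and every $\tau$,
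$$\phi_i(f)\le\mathbf E\,v(X_\tau),\tag{2}$$
with equality if $f$ follows $f_A$ from time $\tau$ on.

Define
$$\ell_i(x,f)=\sum_{t\ge0}\mathbf E\,[x\alpha^tc_{X_tY_t}+d_{X_tY_t}],\qquad e_i(f)=\lim_{t\to\infty}\mathbf E\,v(X_t)-\phi_i(f).$$
The limit exists because $d\ge0$, and $e_i(f)\ge0$ by (2). Both parts of $\ell_i$ telescope, so
$$x(1-\alpha)\psi_i(f)+\phi_i(f)=x(1-\alpha)v(\alpha,i)+v(i)-\ell_i(x,f)-e_i(f).\tag{3}$$
The first two terms on the right form the utopian bound of Krass, Filar and Sinha. Let $L_i(x)=\inf_f\ell_i(x,f)$ and $\bar c=1+\max c_{ia}$. The policy $f_A$ shows that
$$0\le L_i(x)\le x\bar c/(1-\alpha).\tag{4}$$

**Lemma 1.** *We have $W_i(x)=x(1-\alpha)v(\alpha,i)+v(i)-L_i(x)$, and*
$$L_i(x)=\min_{a\in A(i)}\Big[xc_{ia}+d_{ia}+\sum_jp_{iaj}L_j(\alpha x)\Big],\tag{5}$$
$$W_i(x)=\max_{a\in A(i)}\Big[x(1-\alpha)r_{ia}+\sum_jp_{iaj}W_j(\alpha x)\Big].\tag{6}$$
*The same set $A(i,x)$ of actions attains both extrema. A policy $f$ is $i$-optimal if and only if $e_i(f)=0$ and, starting from $i$,*
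$$Y_t\in A(X_t,x\alpha^t)\quad\text{almost surely for all }t.\tag{7}$$

**Proof.** Follow any policy $f$ before time $\tau$ and $f_A$ afterward. The resulting policy has $e_i=0$, and its $\ell_i$ is at most $\ell_i(x,f)+x\alpha^\tau\bar c/(1-\alpha)$. Letting $\tau\to\infty$ in (3) gives the first assertion. Since $\ell_i$ is an expected sum of nonnegative costs, conditioning on the first step gives (5). Substituting the definitions of $c$ and $d$ turns (5) into (6).

Now add up the expected amounts by which the actions $Y_t$ miss the minimum in (5) at the parameters $x\alpha^t$. Since $L_j(x\alpha^t)\to0$ by (4), the sum telescopes to $\ell_i(x,f)-L_i(x)$. Hence (7) is equivalent to $\ell_i(x,f)=L_i(x)$, and (3) completes the proof. ∎

Condition (7) can always be met. The difficulty is to meet it with $e_i(f)=0$.

## 2. THE CASE OF WEIGHTS BOUNDED AWAY FROM ONE

Let $L^0_i$ be the minimal expected $\alpha$-discounted sum of the costs $c$ when only actions with $d_{ia}=0$ are allowed. Let $A^0(i)$ be the set of those allowed actions that minimize $c_{ia}+\alpha\sum_jp_{iaj}L_j^0$. Denote by $\Gamma^0$ the process with action sets $A^0(i)$ and the original rewards, and by $v^0$ its gain-rate. Then $v^0\le v$. Put
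$$G^0=\{i:v^0(i)=v(i)\},\qquad x_0=(1-\alpha)\underline d/(2\bar c),$$
where $\underline d$ is the least positive $d_{ia}$, or 1 if there is none.

**Lemma 2.** *If $x\le x_0$, then $L(x)=xL^0$, $A(i,x)=A^0(i)$ and $G(x)=G^0$. For every $x>0$,*
$$i\in G(x)\iff\text{some }a\in A(i,x)\text{ leads into }G(\alpha x)\text{ with probability }1.\tag{8}$$
*A single ultimately deterministic policy is $i$-optimal for all $i\in G(x)$. In particular, an optimal policy exists if and only if $G(x)=E$.*

**Proof.** If $x\le x_0$, then $L_i(x)<\underline d$ by (4), so all actions in $A(i,x)$ have $d_{ia}=0$. The same holds at $\alpha x,\alpha^2x,\ldots$. A policy satisfying (7) attains $L(x)$, and therefore $L(x)=xL^0$ and $A(i,x)=A^0(i)$.

For arbitrary $x$, choose $\tau\ge0$ with $x\alpha^\tau\le x_0$. A policy $f$ satisfying (7) uses only actions of $\Gamma^0$ from time $\tau$ on. Hence $\lim_t\mathbf E\,v(X_t)=\mathbf E\,v(X_\tau)$, and (2) applied to $\Gamma^0$ gives
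$$e_i(f)\ge\mathbf E\,[v(X_\tau)-v^0(X_\tau)].$$
Equality holds if, from time $\tau$ on, $f$ follows a deterministic average-optimal policy $f^0$ of $\Gamma^0$. Thus $i\in G(x)$ if and only if some policy obeying (7) at times $t<\tau$ has $X_\tau\in G^0$ almost surely.

The case $\tau=0$ gives $G(x)=G^0$ for $x\le x_0$. Comparing this condition for $(x,\tau+1)$ and for $(\alpha x,\tau)$ gives (8). For the last assertion, use at each time $t<\tau$ the action that (8) supplies for a state in $G(x\alpha^t)$, and then follow $f^0$. ∎

**Theorem 1.**

i. *An optimal policy exists for every $\lambda\in(0,1)$ if and only if $v^0=v$. This can be tested in time polynomial in the size of $(\Gamma,\alpha)$.*

ii. *For a given rational $\lambda$, the vector $W(x)$, the set $G(x)$ and the policy of Lemma 2 can be computed in time polynomial in $1/(1-\alpha)$ and the size of $(\Gamma,\alpha,\lambda)$.*

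**Proof.** By (8), $G(\alpha x)=E$ implies $G(x)=E$. Hence $G(x)=E$ for all $x$ if and only if $G^0=E$. Four linear programs give $v(\alpha,\cdot)$, $v$, $L^0$ and $v^0$.

For part ii, there is a $\tau\le1+(\ln(x/x_0))^+/(1-\alpha)$ with $x\alpha^\tau\le x_0$. Start from $x\alpha^\tau L^0$ and $G^0$, and apply (5) and (8) $\tau$ times. The starting values have size polynomial in $\tau$ and the input. Each step adds polynomially many digits to a common denominator. ∎

**Remark 1.** Krass, Filar and Sinha (1992, Remark 5) ask for an average-optimal policy with the best discounted reward. Among general policies, one that is best in all states exists exactly when $v^0=v$. Indeed, average-optimal policies use only actions with $d_{ia}=0$, almost surely, and a late switch to $f_A$ shows that the infimum of their discounted costs is $L^0$. By Lemmas 1 and 2, those attaining it are the optimal policies at $x_0$.

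**Theorem 2.**

i. *For any rational $X>0$, one can compute a partition of $(0,X]$ into finitely many rational points and open intervals on each of which $G(x)$ is constant, together with these constant sets.*

ii. *For processes in which each state has exactly one action with $c_{ia}=0$, it is decidable whether an optimal policy exists for some $\lambda\in(0,1)$.*

**Proof.** Choose $\tau$ with $X\alpha^\tau\le x_0$. Iterating (5) $\tau$ times expresses each $L_i$ on $(0,X]$ as the minimum of finitely many computable affine functions with rational coefficients. Cut $(0,X]$ at their crossing points and at $X$. Suppose that $f$ is $i$-optimal at a point of one of the resulting open intervals. On this interval $\ell_i(\cdot,f)-L_i(\cdot)$ is affine and nonnegative, and it has an interior zero. It therefore vanishes throughout. Since $e_i(f)$ does not depend on $x$, the policy is $i$-optimal on the whole interval. It remains to apply Theorem 1 at one rational point of each piece.

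For part ii, let $f^*$ be the deterministic discounted-optimal policy. It shows that $L_i(x)\le\max v-\min v$ for all $x$. By (5) there is a computable $X_1$ such that $A(i,x)=\{f^*(i)\}$ for all $x\ge X_1$. Let $N=|E|$ and $x\ge X_1\alpha^{-N}$. For $t\le N$, (8) shows that a state lies outside $G(x\alpha^t)$ exactly when it starts a path of positive probability under $f^*$, with $N+1-t$ steps, that ends outside $G(x\alpha^{N+1})$.

Such a path with $N$ steps repeats a state and can be lengthened. The last $N+1$ steps of the longer path then start outside $G(x)$. Thus $G(\alpha x)\ne E$ implies $G(x)\ne E$, and it suffices to apply part i with $X=X_1\alpha^{-N}$. ∎

## 3. A RECURRENCE THAT SIMULATES A MACHINE

By a *machine* we mean a finite program acting on two stacks of bits, each padded below with infinitely many zeros. An instruction either pushes a fixed bit on a specified stack and passes to a specified successor, or pops a specified stack and chooses between two successors according to the bit. A successor is an instruction or "halt." The input is written on the first stack. Such machines simulate Turing machines with a constant factor loss of time, by keeping the two halves of the tape on the two stacks (see Hopcroft and Ullman 1979). Let $h\in\{1,2,\ldots,\infty\}$ be the number of instructions executed on a given input.

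The first lemma is a variant of the simulations of Koiran, Cosnard and Garzon (1994) and Siegelmann and Sontag (1995).

**Lemma 3.** *For every machine there is a rational $m\times m$ matrix $M$ with zero diagonal and the following property. From an input one can compute, in polynomial time, a rational vector $y(0)$ such that the sequence defined by $y(k+1)=(My(k))^+$ lies in $[0,2]^m$, has at least three coordinates equal to 1 for each $k<h$, and vanishes for $k\ge h$.*

**Proof.** Encode a stack $\nu_1\nu_2\ldots$, read from the top, by $\sum_j2\nu_j3^{-j}$. The code lies in $[0,\frac13]$ if $\nu_1=0$ and in $[\frac23,1]$ if $\nu_1=1$. Attach a triple $(\chi,\xi,\eta)$ to each instruction. For the instruction about to be executed, $\chi=1$, $\xi$ is the code of the stack it addresses, and $\eta$ is the code of the other stack. All other triples are zero. With $\delta=3\xi-2\chi$, give each instruction the nine coordinates
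$$\chi,\ \chi,\ \chi,\ \xi,\ \eta,\ \delta^+,\ (\delta+\chi)^+,\ (\delta+\xi)^+,\ (\delta+\eta)^+.$$
All of them lie in $[0,2]$, and each is the positive part of a linear function of the triple.

For the current instruction, $\delta\ge0$ if the top bit is 1, and $\delta\le-1$ otherwise. For $\zeta\in\{\chi,\xi,\eta\}$ put $\zeta_1=(\delta+\zeta)^+-\delta^+$ and $\zeta_0=\zeta-\zeta_1$. Then $\zeta_\nu$ equals $\zeta$ if the top bit is $\nu$, and 0 otherwise.

An instruction that pushes $\nu$ sends $(\chi,(\xi+2\nu\chi)/3,\eta)$ to its successor. One that pops sends $(\chi_\nu,3\xi_\nu-2\nu\chi_\nu,\eta_\nu)$ to its successor for the bit $\nu$, for $\nu=0,1$. The last two entries are exchanged if the successor addresses the other stack, and anything sent to "halt" is discarded. The new triple of an instruction is the sum of those sent to it, which is linear in the old coordinates. This defines $M$. To obtain a zero diagonal, replace $M$ by $\begin{pmatrix}0&M\\M&0\end{pmatrix}$ and $y(0)$ by $(y(0),0)$. ∎

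We next place all the coordinates in one scalar sequence. A single unit with delayed feedback is known to emulate a network when the feedback coefficients vary with time (e.g., Stelzer et al. 2021). Our coefficients must be constant. We therefore use time slots with distinct differences, that is, a Sidon set, and we let the three unit coordinates suppress all activity outside the slots.

**Lemma 4.** *For every machine there are a positive integer $P$ and rationals $\beta_1,\ldots,\beta_{2P}$ with the following property. From an input one can compute, in polynomial time, rationals $b_1,\ldots,b_P\in[0,2]$ such that, with $b_n=0$ for all other $n$, the sequence*
$$U_n=\Big(b_n+\sum_{l=1}^{2P}\beta_lU_{n-l}\Big)^+,\qquad U_n=0\ \text{ for }n<0,\tag{9}$$
*lies in $[0,2]$, takes the value 1 in each block $[kP,(k+1)P)$ with $0\le k<h$, and vanishes for $n\ge hP$.*

**Proof.** Take $M$ and $y(k)$ from Lemma 3. Put $s_j=4^j$ for $1\le j\le m$, $P=10\cdot4^m$, and $\Delta=\{s_i-s_j:1\le i,j\le m\}$. Elements of $\Delta$ have absolute value less than $P/10$. An integer has at most one expansion in base 4 with digits in $\{-1,0,1,2\}$, because these digits are distinct modulo 4. This has two consequences.

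(a) The differences $s_i-s_j$ with $i\ne j$ are distinct.

(b) If $\rho\notin\{s_1,\ldots,s_m\}$, then $\rho-s_l\in\Delta$ for at most two indices $l$.

To see (b), write $\rho=s_l+s_i-s_j$. Necessarily $j\notin\{l,i\}$. The expansion of $\rho$ thus has at most two positive digits, and one of them is in position $l$.

Let $\mu=2\sum_{i,j}|M_{ij}|$. For $1\le l\le2P$ define
$$\beta_l=\begin{cases}M_{ij}&\text{if }l=P+s_i-s_j\text{ with }i\ne j,\\ -\mu&\text{if }l\text{ is not congruent modulo }P\text{ to an element of }\Delta,\\ 0&\text{otherwise.}\end{cases}$$
This is well defined by (a). Let $b_{s_j}=y_j(0)$, and let the other $b_n$ vanish. Call the numbers $kP+s_j$ with $k\ge0$ *slots*. We prove by induction on the index that $U_{kP+s_j}=y_j(k)$ and that $U$ vanishes off the slots. The lemma then follows from Lemma 3.

Let $n=kP+s_i$. An earlier slot $k'P+s_j$ lies at distance $(k-k')P+s_i-s_j$. Its coefficient in (9) is $M_{ij}$ if $k'=k-1$, and 0 otherwise; for $i=j$ we use $M_{ii}=0$. Hence $U_n=y_i(k)$.

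Suppose that $n$ is not a slot, so that $b_n=0$. If no term of (9) is positive, then $U_n=0$. Otherwise a positive term comes from a slot in a block $k$ with $y(k)\ne0$, at a distance belonging to $P+\Delta$. Thus $n=(k+1)P+\rho$, where $|\rho|<P/5$ and $\rho\notin\{s_1,\ldots,s_m\}$. By (b) and Lemma 3 there is a $j$ with $y_j(k)=1$ and $\rho-s_j\notin\Delta$. Since $|\rho-s_j|<3P/10$, the distance $P+\rho-s_j$ lies in $[1,2P]$ and is not congruent to an element of $\Delta$. The slot $kP+s_j$ therefore contributes $-\mu$. The positive terms total at most $\mu$, and so $U_n=0$. ∎

## 4. EXISTENCE OF OPTIMAL POLICIES FOR GENERAL WEIGHTS

Fix a machine, an input, a rational $\alpha\in(0,1)$ and a rational $\theta>0$. We construct a process in which only four states, $K$, $H$, $D$ and $R$, offer a choice.

There are two absorbing states, $O$ and $I$, with rewards 0 and 1. The actions at $K$ and $H$ are as follows.

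| State | Action | Reward | Next state |
|---|---|---|---|
| $K$ | decline | $0$ | $O$ |
| $K$ | accept | $-(\theta+\alpha)/(1-\alpha)$ | $I$ |
| $H$ | leave | $0$ | $O$ |
| $H$ | wait | $-\theta$ | $H$ |
| $H$ | build | $-(2\theta+\alpha)/(1-\alpha)$ | $I$ |

All rewards at the states introduced later are 0.

Since $W_O(x)=0$ and $W_I(x)=x+1$, equation (6) gives $W_K(x)=(1-\theta x)^+$. State $H$ is the site of Example 1. In the normalization used for $W$, building after $\tau$ waits yields $1-\theta x-\theta x\alpha^\tau$, leaving after $\tau$ waits yields $-\theta x(1-\alpha^\tau)$, and waiting forever yields $-\theta x-\theta$. Every policy from $H$ is a mixture of these plans, and by dominated convergence it earns the corresponding mixture of their rewards. Therefore
$$W_H(x)=W_K(x)=(1-\theta x)^+,\qquad H\in G(x)\iff\theta x\ge1.\tag{10}$$

Fix $x>0$, and let $T$ be the largest integer, possibly negative, with $\theta x\alpha^T\ge1$. For all integers $t$ write
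$$K_t=W_K(x\alpha^t),\qquad D_t=W_D(x\alpha^t),\qquad R_t=W_R(x\alpha^t).$$
Thus $K_t=0$ exactly when $t\le T$. The three sequences will lie in $[0,1]$. Indeed, $I$ will be entered only by accepting or building, so that $\psi\le0$ and $\phi\le1$ from these states, while always declining and leaving earns 0.

A power series $p(z)=\sum_jp_jz^j$ with absolutely summable coefficients acts on a bounded sequence $V$ by $(pV)_t=\sum_jp_jV_{t+j}$. Products of series act by composition.

### Delayed Transitions

Let $J=4P+2$. A *line* to a state $s=s^0$ consists of new states $s^1,\ldots,s^{J-1}$, each with one action. State $s^j$ moves to $s^{j-1}$, except that the top state $s^{J-1}$ does so with probability $\frac34$ and otherwise stays. We include one line to $D$ and one to $K$.

Let $p$ and $q$ be series with nonnegative rational coefficients and no constant term. Suppose that $p(1)+q(1)\le1$ and that $4^jp_j$ and $4^jq_j$ are constant for $j\ge J$. An action of *type* $(p,q)$ moves to $D^{j-1}$ with probability $p_j$ for $1\le j<J$, and to $D^{J-1}$ with probability $\sum_{j\ge J}p_j$. It enters the line to $K$ in the same way according to $q$. With the remaining probability it moves to $O$. The process then next reaches $D$ after $j$ steps with probability $p_j$, or $K$ with probability $q_j$. Hence the *value* of this action at time $t$, meaning the bracket in (6) at the parameter $x\alpha^t$, is $(pD+qK)_t$.

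Put
$$g(z)=\sum_{j\ge1}(z/4)^j,\qquad B=g(D+K),\qquad u=D-B.$$
For a polynomial $C$ let $\|C\|=\sum_j4^j|C_j|$. The next lemma allows coefficients of either sign.

**Lemma 5.** *Let $C$ and $Q$ be rational polynomials of degree less than $J$, without constant term, with $\|C\|,\|Q\|\le\frac18$. Then*
$$p=g+C(1-g),\qquad q=g-Cg+Q$$
*is the type of an action, denoted by $[C,Q]$, whose value is $B+Cu+QK$. For $j\ge1$ the numbers $4^jp_j$ and $4^jq_j$ lie in $[\frac34,\frac54]$, and they are constant once $j$ exceeds both degrees. Also $p(1)+q(1)\le\frac56$.*

**Proof.** We have
$$4^jp_j=1+4^jC_j-\sum_{l<j}4^lC_l,\qquad 4^jq_j=1+4^jQ_j-\sum_{l<j}4^lC_l.$$
Together with $g(1)=\frac13$, this gives the statements about the coefficients. The formula for the value follows from $u=(1-g)D-gK$. ∎

### The State That Computes

With the data of Lemma 4, let
$$C(z)=\sum_{l=1}^{2P}\beta_l(\gamma z)^{2l},\qquad Q(z)=(z-1)(z-\alpha)\sum_{n=1}^{P}b_n(\gamma z)^{2n}.$$
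For $0<\gamma\le\frac14$ we have $\|C\|\le16\gamma^2\sum_l|\beta_l|$ and $\|Q\|\le800P\gamma^2$. Choose such a rational $\gamma$, depending only on the machine, that makes both bounds at most $\frac18$.

State $D$ has the two actions $[0,0]$ and $[C,Q]$. Equation (6) at $D$ becomes
$$u=(Cu+QK)^+.\tag{11}$$
The right side is a contraction in the supremum norm, so (11) has only one bounded solution.

The sequence $K_{t+1}-\alpha K_t$ equals 0 for $t<T$, equals $K_{T+1}$ for $t=T$, and equals $1-\alpha$ for $t>T$. Consequently $\pi=(z-1)(z-\alpha)K$ vanishes except for
$$\pi_{T-1}=K_{T+1}>0,\qquad \pi_T=\theta x\alpha^{T+1}-\alpha\ge0.$$
Every integer is uniquely of the form $s-2n$ with $s\in\{T-1,T\}$ and $n$ an integer, and $(QK)_{s-2n}=\pi_s\gamma^{2n}b_n$. Multiplying (9) by $\pi_s\gamma^{2n}\ge0$ shows that the bounded solution of (11) is
$$u_{s-2n}=\pi_s\gamma^{2n}U_n\qquad(s\in\{T-1,T\},\ n\in\mathbb Z).\tag{12}$$
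Thus, whatever the weight, two scaled copies of the computation run backward in time from $T$.

### The State That Transmits Nonexistence

Let $\Omega(z)=\sigma(z+z^2+\cdots+z^{4P})$, where the rational $\sigma>0$ is chosen so that $\|\Omega\|\le\frac18$. Put
$$Z=\Omega(u+K),\qquad F=B+Z.$$
Since $u,K\ge0$, we have $Z_t\ge0$, with equality exactly when $u$ and $K$ vanish at $t+1,\ldots,t+4P$. Let $(p,q)$ be the type of $[\Omega,\Omega]$. Its value is $F$.

State $R$ has two actions. The first, *stop*, is $[0,0]$. The second, *continue*, is the action of type $\big((1-z/8)p,\,(1-z/8)q\big)$ with two changes. Probability $\frac18$ is transferred from the move to $O$ to a move back to $R$. Also, the direct move to $K$, which has probability $q_1>0$, is redirected to $H$.

This is a legitimate action. By Lemma 5, the coefficients of $z^j$ in both series are at least $4^{-j}(\frac34-\frac58)>0$, and they are constant multiples of $4^{-j}$ for $j\ge J$. The probability of not moving to $O$ is at most $\frac18+\frac78\cdot\frac56<1$.

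Since $W_H=W_K$, equation (6) at $R$ reads
$$R_t=\max\{B_t,\ F_t+\tfrac18(R_{t+1}-F_{t+1})\}.$$
This equation also has only one bounded solution, and $F\ge B$ shows that the solution is $R_t=F_t$. Hence *continue* always attains the maximum, and *stop* attains it exactly when $Z_t=0$.

The process is now complete. It has $8P+8$ states and $2\cdot3\cdot2\cdot2=24$ deterministic policies. For a fixed machine it is computable in polynomial time from the input, $\alpha$ and $\theta$.

**Lemma 6.** *In this process an optimal policy exists if and only if an $R$-optimal policy exists. Both exist if $T\ge2P(h+2)$. Neither exists if $T<2P(h+1)$, and in particular if $h=\infty$.*

**Proof.** From any state other than $R$ and $H$, every policy leads to absorption in $O$ or $I$ almost surely, so that $e_i(f)=0$. By Lemma 1 these states belong to $G$ at every parameter. By (10), $H\in G(x\alpha^t)$ exactly when $t\le T$. Equation (8) gives
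$$R\in G(x\alpha^t)\iff Z_t=0\ \text{ or }\ \{R,H\}\subset G(x\alpha^{t+1}).$$
For $t\ge T$ both alternatives fail, because $K_{t+1}>0$ and $H\notin G(x\alpha^{t+1})$. Backward induction now shows that $R\in G(x)$ if and only if $Z_t=0$ for some $t\ge0$. In that case $T>0$, so $H\in G(x)$ and $G(x)=E$.

Suppose that $Z_t=0$ with $t\ge0$. Then $t+4P\le T$. The times $t+1,\ldots,t+4P$ include $T-1-2n$ for $2P$ consecutive values of $n\ge0$. Since $\pi_{T-1}>0$, (12) shows that $U_n=0$ for all these $n$. They contain a whole block $[kP,(k+1)P)$, so $k\ge h$ by Lemma 4. The inequality $T-1-2n\ge1$ at $n=(k+1)P-1$ gives $T\ge2P(h+1)$.

Conversely, let $T\ge2P(h+2)$. Each of the times $1,\ldots,4P$ is at most $T$ and has the form $s-2n$ with $n\ge hP$. Thus $K$ and $u$ vanish at these times, and $Z_0=0$. ∎

**Theorem 3.** *There is an integer $N_0$ such that, for every fixed rational $\alpha\in(0,1)$, the following problem is undecidable: given a process with rational data, $N_0$ states and 24 deterministic policies, is there a $\lambda\in(0,1)$ for which an optimal policy exists? With or without these restrictions on size, the problem is complete for the recursively enumerable sets. The same holds for $i$-optimal policies with $i$ given.*

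**Proof.** Apply the construction to a universal machine, with $\theta=1$. If the machine does not halt on the input, Lemma 6 shows that no weight admits an optimal or an $R$-optimal policy. If it halts, both exist for all $\lambda$ sufficiently close to 1, because $T\to\infty$ as $\lambda\to1$. This reduces the halting problem to ours. The positive instances are recursively enumerable, by Theorem 2i with $X=1,2,\ldots$. ∎

**Theorem 4.** *For every fixed rational $\lambda\in(0,1)$, deciding whether an optimal policy exists, given $\Gamma$ and $\alpha$ in binary, is EXPTIME-complete. This holds already for a fixed number of states and 24 deterministic policies, and also for $i$-optimal policies with $i$ given.*

**Proof.** Membership in EXPTIME follows from Theorem 1ii. Fix an EXPTIME-complete language. There are a machine and an integer $k$ such that, on the encoding of a word of length $n$, the machine halts within $2^{n^k+k}$ steps if the word is in the language, and runs forever otherwise. Put
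$$T_0=2P(2^{n^k+k}+2),\qquad\alpha=1-\frac1{2T_0},\qquad\theta=\frac2x.$$
These numbers have polynomial size. Bernoulli's inequality gives $\theta x\alpha^{T_0}\ge1$, so $T\ge T_0$. By Lemma 6, an optimal policy, or equivalently an $R$-optimal one, exists exactly when the word is in the language. ∎

The polynomial test in Theorem 1i concerns optimality from all states at once. It has no counterpart for a single state.

**Theorem 5.** *For every fixed rational $\alpha\in(0,1)$ it is undecidable, given $\Gamma$ and $i$, whether an $i$-optimal policy exists for every $\lambda\in(0,1)$.*

**Proof.** To the process of Theorem 3 add a line to $H$ and a new state $S$ with two actions. The first is $[\Omega,\Omega]$. The second is $[\kappa z^{4P+1},0]$, where $\kappa=\sigma\gamma^{4P}/2$, with $H$ and its line used in place of $K$ and its line. Lemma 5 applies because $\kappa4^{4P+1}\le2\sigma\le\frac18$. By (10), the two values at time 0 are $B_0+Z_0$ and $B_0+\kappa u_{4P+1}$.

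All successors under the first action belong to $G$ at every parameter. The second action can lead to the top state of the line to $H$. From there $H$ is entered at arbitrarily late times with positive probability, so by (8) and (10) that state never belongs to $G$. Hence
$$S\in G(x)\iff Z_0\ge\kappa u_{4P+1}.\tag{13}$$

Suppose that $h=\infty$, and write $4P+1=s-2n$ as in (12). If $n<0$, then $u_{4P+1}=0$. If $n\ge0$, there is an $n'$ with $n<n'\le n+2P$ and $U_{n'}=1$. The time $s-2n'$ lies between 1 and $4P$, so
$$Z_0\ge\sigma\pi_s\gamma^{2n+4P}=2\kappa\pi_s\gamma^{2n}\ge\kappa u_{4P+1}.$$
Thus $S\in G(x)$ for every $x$.

Suppose that $h<\infty$. By (12) there is a least $t$ with $u_t>0$, and $t\le T$. Multiplying $x$ by an integer power of $\alpha$ shifts all the sequences, so we can arrange that $t=4P+1$. Then $Z_0=0<\kappa u_{4P+1}$, and (13) gives $S\notin G(x)$. ∎

**Remark 2.** Theorem 3 separates the roles of the two parameters. By Blackwell (1962), an optimal policy exists for all weights once $\alpha$ exceeds a threshold, as Krass, Filar and Sinha observed. This threshold has an explicit bound in terms of the data (Grand-Clément and Petrik 2023). There is no such bound for the weight. No algorithm can produce a rational $\lambda^*<1$ such that, whenever some weight admits an optimal policy, some weight in $(0,\lambda^*]$ does. Together with Theorem 2i, such an algorithm would decide the problem of Theorem 3.

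**Remark 3.** Our processes have a gain-rate that depends on the state, and both actions at $D$ are discounted-optimal. Theorem 3 needs both kinds of feature. If the gain-rate is constant, then $d=0$ and $L=0$, so Lemma 1 shows that $G(x)$ does not depend on $x$, and Theorem 1i decides existence. If the discounted-optimal actions are unique, Theorem 2ii applies. All our lower bounds concern exact optimality, and they do not limit the computation of $\epsilon$-optimal policies.
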